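# How many flows does an orbit decoder need? The minimum risk on a closed manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanson and Raginsky fit a submanifold to data using an encoder that outputs $m$ times and a decoder that follows $m$ vector fields for those times. They bound the excess risk relative to the best model in the class. This paper estimates the risk of that best model when the data lie on a closed $n$-manifold $M$, the fields are tangent to $M$, and the encoder is $\Lambda$-Lipschitz. The minimum risk is at least of order $\Lambda^{-\kappa}$, where $\kappa=\min\{k,\,m-n+1\}$ and $k$ is the degree of the first nonzero homotopy group of $M$. We show that this exponent is optimal for every $m\ge n$ if $M$ is a sphere, is not simply connected, or has dimension at least $4k+2$. In general, at most one more flow is needed to attain it.

## I. Introduction

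The *approximation problem* for a model class asks how small the risk of its best member is. We consider it for the architecture of Hanson and Raginsky [1], which reconstructs a point $x\in\mathbb R^d$ as
$$G(x)=e^{a_m(x)f_m}\circ\cdots\circ e^{a_1(x)f_1}\xi .$$
By Sussmann's theorem [2], these reconstructions lie on an immersed submanifold, the orbit of $f_1,\dots,f_m$ through $\xi$. The analysis in [1] controls how far empirical risk minimization falls short of the minimum risk, and leaves the minimum risk unestimated.

Suppose that the data lie on a closed $n$-manifold $M$ and that the orbit stays in $M$. *Is anything gained by using more than $n$ flows?* The extra flows cannot enlarge the orbit beyond $M$. Nevertheless, they change the rate at which the risk decreases as the encoder is allowed to become steeper. Two obstructions limit this rate.

1. *A topological obstruction.* The map $G$ factors through a cube, so it makes a large error somewhere on every homotopically nontrivial $k$-sphere in $M$. This limits the exponent to $k$.
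2. *A dynamical obstruction.* Take a point that the first $n-1$ flows miss, and move it by the remaining $m-n+1$ flows. Brouwer's theorem gives a choice of times that coincides with the encoder's choice, and there the reconstruction is wrong. This limits the exponent to $m-n+1$.

The second obstruction is specific to decoders made of flows. Most of the paper is devoted to constructions showing that, in the cases listed in the abstract, there is no third one.

For general autoencoders, topological obstructions were described by Batson et al. [3]. Kvalheim and Sontag [4], [5] proved that, with $n$ latent variables, the worst-case error on a closed manifold is bounded below while the average error can be made arbitrarily small. They give no rates, and their decoders are unrestricted. Vigouroux et al. [6] learn flow coordinates on manifolds that admit a global chart. The nonexistence of continuous inverse kinematics is classical in robotics; see [7]. We know of no earlier rate in terms of the number of flows.

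Several of our tools have precedents. Averaging over spheres, and the link between connectivity and integrability of the gradient, are familiar from Sobolev maps [8], [9]. Lemma 3 combines Michael's selection argument [10] with a random projection in the style of Federer and Fleming [11]. Lemma 5 was suggested by the Lipschitz maps of Alberti, Bianchini and Crippa [12] whose level sets branch.

Section II defines the model class. Section III states the main result and gives examples. The proof occupies Section IV, and Section V lists what remains open.

## II. Model description and problem statement

### A. The model class

Fix $m\in\mathbb N$ and $L,T>0$. Let $M\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary, of dimension $n\ge1$.

Let $\mathcal F$ consist of the smooth vector fields on $\mathbb R^d$ that are bounded by $L$, are $L$-Lipschitz, and are tangent to $M$. Tangency means that orbits through points of $M$ stay in $M$. Let $\mathcal A_\Lambda$ consist of the smooth $\Lambda$-Lipschitz functions $\mathbb R^d\to[-T,T]$, where $\Lambda\ge1$.

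A *decoder* is a map
$$g(t_1,\dots,t_m)=e^{t_mf_m}\circ\cdots\circ e^{t_1f_1}\xi,\qquad \xi\in M .$$
The class $\mathcal G$ consists of all $G=g\circ(a_1,\dots,a_m)$ with $f_j\in\mathcal F$ and $a_j\in\mathcal A_\Lambda$.

Any smoothly embedded closed $j$-disc in $M$ is parametrized by $j$ flows: start at its center and use its coordinate fields, extended to $M$. We will use this repeatedly.

### B. The minimum risk and a basic upper bound

For a probability measure $\mu$ on $M$, define
$$L_\mu(G):=\int_M|x-G(x)|\,\mu(dx),\qquad L^*_m(\Lambda):=\inf_{G\in\mathcal G}L_\mu(G).$$
Since zero fields are allowed, $L_m^*$ is nonincreasing in $m$. We study it as $\Lambda\to\infty$ with everything else fixed. Constants hidden in $\lesssim$ do not depend on $\Lambda$, on the member of $\mathcal G$, or on any variable point or random choice.

For a map $s$ defined on a subset of a metric space, put
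$$H_s(x):=\sup_{x'\neq x}\frac{\operatorname{dist}(s(x),s(x'))}{\operatorname{dist}(x,x')},$$
where $x'$ ranges over the domain of $s$. Put $H_s=\infty$ off the domain. Then
$$H_{s'\circ s}(x)\le H_{s'}(s(x))\,H_s(x).\tag{1}$$
If $s$ is bounded and locally Lipschitz off a closed set $S\subset M$, then
$$|\nabla s|\lesssim 1/\operatorname{dist}(\cdot,S)\quad\Longrightarrow\quad H_s\lesssim1/\operatorname{dist}(\cdot,S).\tag{2}$$
A *section* of a decoder $g$ is a bounded map $s$ from a subset of $M$ to $\mathbb R^m$ with $g\circ s=\mathrm{id}$.

**Lemma 1.** *Let $s$ be a section of a decoder formed from $m$ Lipschitz vector fields on $M$. If $L$ is large enough, depending only on $M$, $T$, the fields and a bound for $|s|$, then*
$$L_m^*(\Lambda)\le\operatorname{diam}(M)\,\mu\{H_s>\Lambda\}.$$

*Proof.* Multiply the fields by a large constant and divide $s$ by it, so that $s$ takes values in $[-T,T]^m$. On $\{H_s\le\Lambda\}$ its components are $\Lambda$-Lipschitz. Extend them to $\mathbb R^d$ by McShane's theorem and truncate to $[-T,T]$. The reconstruction is then exact on that set and lies in $M$ elsewhere.

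The encoders and fields are uniform limits of members of $\mathcal A_\Lambda$ and $\mathcal F$. The risks converge by Grönwall's inequality. ∎

## III. Main result and examples

**Assumption 1.** The density of $\mu$ with respect to the volume of $M$ is bounded and bounded away from zero.

**Assumption 2.** If $M$ is a homotopy $4$-sphere, then it is diffeomorphic to $S^4$.

The second assumption is needed only for the upper bounds. Define
$$k:=\min\{j\ge1:\pi_j(M)\ne0\},\qquad \kappa:=\min\{k,\,m-n+1\}.$$
By the Hurewicz theorem and Poincaré duality, either $k\le n/2$, or $M$ is a homotopy sphere and $k=n$.

**Theorem 1.** *Let $m\ge n$.*

*(a) For all $L$ and $T$,*
$$L^*_m(\Lambda)\gtrsim\Lambda^{-\kappa}.$$
*If $m=n$, this holds even when tangency is dropped from the definition of $\mathcal F$.*

*If $L$ is sufficiently large, depending on $M$, $m$ and $T$, then the following also hold.*

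*(b) If $\kappa=1$, or $m\ge n+k$, or $M$ is a homotopy sphere, then $L^*_m(\Lambda)\asymp\Lambda^{-\kappa}$.*

*(c) If $n\ge4\kappa+2$, then $L_m^*(\Lambda)=\Lambda^{-\kappa+o(1)}$.*

*(d) In every case, $L^*_{m+1}(\Lambda)\lesssim\Lambda^{-\kappa}$.*

In particular, choosing $m=\dim M$ gives the rate $1/\Lambda$ on every closed manifold, whatever its topology.

**Remark 1.** Tangency cannot be dropped when $m>n$. On $S^n\subset\mathbb R^{n+1}$, the $n+1$ constant coordinate fields give zero risk. Their orbit is all of $\mathbb R^{n+1}$, so it carries no information about the sphere.

**Example 1.** On $S^n$ the rate is $\Lambda^{-\min\{n,\,m-n+1\}}$. A general smooth decoder attains $\Lambda^{-n}$ with $n$ latent variables: take the Riemannian exponential map and apply (2) with $S$ the antipode. A decoder made of tangent flows needs exactly $2n-1$ latent variables for the same rate.

**Example 2.** On a torus, on $SO(3)$, or on any other manifold that is not simply connected, the rate is $1/\Lambda$ for all $m\ge n$. Together with Example 1, this determines the rate on all closed manifolds of dimension at most three.

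**Example 3.** For $SU(N)$ with $N\ge4$, we have $k=3$ and $n\ge15$. The exponent is $1$ with $n$ flows, $2$ with $n+1$ flows, and $3$ with any larger number. For $\mathbb{CP}^N$ with $N\ge5$, it is $1$ with $2N$ flows and $2$ with any larger number.

## IV. Proof of Theorem 1

We prove (a) first. Parts (b)–(d) follow from Propositions 1–4 with $r=\kappa$, together with monotonicity in $m$. Three lemmas used in the constructions are proved in Section IV-F.

### A. Lower bounds

Fix $G\in\mathcal G$ and write $\mathrm{err}(x)=|x-G(x)|$. By Grönwall's inequality, this function is $O(\Lambda)$-Lipschitz.

**Lemma 2.** *Let $P$ be a fixed cube or sphere of dimension $r$, and let $\gamma:P\to M$ be a random $O(1)$-Lipschitz map. Suppose that the law of $\gamma(u)$ is $\lesssim\mu$ for each $u$, and that $\max_P\mathrm{err}\circ\gamma\gtrsim1$ always. Then $L_\mu(G)\gtrsim\Lambda^{-r}$.*

*Proof.* The function $\mathrm{err}\circ\gamma$ is $\gtrsim1$ on a ball of radius $\gtrsim1/\Lambda$ in $P$. Hence
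$$\Lambda^{-r}\lesssim\mathbf E\int_P\mathrm{err}(\gamma(u))\,du\lesssim L_\mu(G).\qquad∎$$

*The topological bound.* Choose a smooth map $\gamma_0:S^k\to M$ that is not null-homotopic. Let $\gamma$ be the nearest-point projection of $\gamma_0+\omega$ to $M$, where $\omega$ is uniform in a small ball of $\mathbb R^d$. The projection is a submersion, so the condition on the laws holds.

The map $G\circ\gamma$ is null-homotopic in $M$, and $\gamma$ is not. Uniformly close maps into $M$ are homotopic, so $\max\mathrm{err}\circ\gamma\gtrsim1$. Lemma 2 gives $L_\mu(G)\gtrsim\Lambda^{-k}$.

*The dynamical bound.* Put $r=m-n+1$. Let $\Sigma$ be the set reached from $\xi$ by the first $n-1$ flows, with times in $[-T,T]$. It is covered by $O(\eta^{1-n})$ balls of radius $\eta$, so its $\eta$-neighborhood has measure $O(\eta)$. Fix $\eta$, independently of $G$, so that this measure is at most $1/2$.

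Draw $y$ from $\mu$ conditioned on $\operatorname{dist}(y,\Sigma)\ge\eta$. For $u\in[-T,T]^r$ put
$$\Phi_u=e^{u_rf_m}\circ\cdots\circ e^{u_1f_n},\qquad\gamma(u)=\Phi_u(y).$$
Each $\Phi_u$ is a uniformly bi-Lipschitz homeomorphism of $M$, so the law of $\gamma(u)$ is $\lesssim\mu$.

By Brouwer's theorem, the map $u\mapsto(a_n,\dots,a_m)(\gamma(u))$ has a fixed point $u$. There $G(\gamma(u))=\Phi_u(\sigma)$ for some $\sigma\in\Sigma$, and so
$$\mathrm{err}(\gamma(u))=|\Phi_u(y)-\Phi_u(\sigma)|\ge e^{-rLT}\eta.\tag{3}$$
Lemma 2 gives $L_\mu(G)\gtrsim\Lambda^{-r}$. Only the last $r$ fields had to be tangent.

*Arbitrary fields when $m=n$.* Suppose that $\Lambda_jL_\mu(G_j)\to0$ along a sequence of models. By the Arzelà–Ascoli theorem, we may assume that the initial points converge and the fields converge locally uniformly. The risks tend to zero, so the image of the limiting decoder $\bar g$ contains $M$.

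Let $\bar f$ be the last field of $\bar g$. If it were not tangent to $M$, then $(x,t)\mapsto e^{t\bar f}x$ would be bi-Lipschitz on an open subset of $M\times\mathbb R$. Its image would have Hausdorff dimension $n+1$ and lie in $\bar g(\mathbb R^n)$, which is impossible.

We may therefore repeat the preceding argument with $\Phi_u=e^{u\bar f}$. Replacing the last field of $G_j$ by $\bar f$ changes $G_j$ by $o(1)$ uniformly. So the lower bound in (3) holds for $G_j$, with half the constant, when $j$ is large. Lemma 2 now gives a contradiction, and (a) is proved.

### B. As many flows as dimensions

**Proposition 1.** *For large $L$, $L_n^*(\Lambda)\lesssim\Lambda^{-1}$.*

*Proof.* For $n=1$, use arc length. For $n\ge2$, we construct a field $f_n$ and an embedded $(n-1)$-disc that every point reaches in bounded time.

Start from a field with nondegenerate zeros. By Hopf's degree theorem, we can replace it near each zero by any model of the same index without creating other zeros. In coordinates $(x',x'')\in\mathbb C\times\mathbb R^{n-2}$, use the model $(ix',Ax'')$, with $A$ diagonal with entries $\pm1$.

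This covers every case except index $-1$ in dimension two. There, use the pullback of the saddle $(x_1,-x_2)$ by the twist $x'\mapsto x'e^{i\log|x'|}$. This field is equivariant under $x'\mapsto e^{-2\pi}x'$, hence Lipschitz. The twist sends the real axis to two logarithmic spirals, which every nonconstant orbit of the saddle crosses transversally at some time.

In both models, every orbit with $x'\ne0$ thus has a transversal crossing with $\{\operatorname{Im}x'=0\}$. The torus $(\mathbb C\setminus0)/e^{2\pi\mathbb Z}$ is compact, so we can choose the crossing time to be a bounded piecewise smooth function on it. A neighborhood of each zero therefore flows in bounded time into a small flat $(n-1)$-disc.

Every nonconstant orbit leaves these flat discs. By compactness, finitely many further discs, transversal to $f_n$ and disjoint from the flat ones, serve all remaining points. We make them pairwise disjoint one at a time: cover the next disc by small subdiscs, and move these off the earlier discs by distinct small flow times.

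By the disc theorem [13, Ch. 8], a diffeomorphism of $M$ carries finitely many disjoint embedded $(n-1)$-discs into a coordinate hyperplane. So they all lie in one embedded disc, which we parametrize by $f_1,\dots,f_{n-1}$.

Choose the crossing times as above near the zeros, and smoothly on each of finitely many balls elsewhere. This gives a section satisfying (2). The set $S$ consists of finitely many compact pieces of hypersurfaces and, near each zero, of $\{x'=0\}$ and a geometric sequence of contractions in $x'$ of such pieces. The $\varepsilon$-neighborhood of $S$ has measure $O(\varepsilon)$, and Lemma 1 applies. ∎

### C. Spheres

**Proposition 2.** *If $M$ is a homotopy sphere and $2\le r\le n$, then $L^*_{n+r-1}(\Lambda)\lesssim\Lambda^{-r}$ for large $L$.*

*Proof.* First let $M$ be diffeomorphic to
$$S^n=\{(x,\zeta)\in\mathbb R^{n-1}\times\mathbb C:|x|^2+|\zeta|^2=1\}.$$
Let $f_1,\dots,f_{n-1}$ parametrize the disc $P=\{\zeta\in[0,1]\}$, and let $f_n$ rotate $\zeta$. Off $P$, a section is given by the point $(x,|\zeta|)\in P$ and the time $\arg\zeta\in(0,2\pi)$. We use the remaining $r-1$ flows to slide points off $P$.

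Take stereographic coordinates $(v,w,y)\in\mathbb R^{r-1}\times\mathbb R^{n-r}\times\mathbb R$ in which $\zeta$ is a positive multiple of $1-|v|^2-|w|^2-y^2+2iy$. Then $P=\{y=0,\ |v|^2+|w|^2\le1\}$. Fix a small $\delta>0$. On
$$B=\{|v|\le2,\ |w|\le3,\ |y|\le2\delta\},$$
let the last $r-1$ fields be $\partial/\partial v_i$.

Choose a Lipschitz cutoff $\chi(w,y)\in[0,1]$ that equals $1$ for $|w|\le2$, $|y|\le\delta$, and vanishes for $|w|=3$ or $|y|=2\delta$. On $B$, away from $\{v=0,\,y=0\}$, put
$$\rho=|(v,y)|,\qquad\Delta=\chi\min\{1,|v|/|y|\},$$
$$\theta(R)=\arg(1-R^2-|w|^2-y^2+2i|y|)\in[0,\pi].$$
The function $\theta$ is nondecreasing in $R\ge0$. Set $R'=2$ where $\Delta=1$, and elsewhere define $R'\in[|v|,2]$ by
$$R'+\theta(R')=(1-\Delta)\big(|v|+\theta(|v|)\big)+\Delta\big(2+\theta(2)\big).\tag{4}$$
Let $v'=R'v/|v|$, with $v'=0$ if $v=0$. This agrees with $v$ on $\partial B$, and points outside $B$ are not moved. The point $(v',w,y)$ is not in $P$. We encode it by the first $n$ flows and use $v-v'$ as the last $r-1$ times.

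To estimate the gradient, note that $|\nabla\Delta|\lesssim1/\rho$ and $\Delta\lesssim|v|/\rho$. By (4), also $R'\lesssim|v|/\rho$.

Where $\Delta=1$, both $R'$ and $\theta(R')$ have bounded gradient. Where $\Delta<1$, we have $|y|>|v|$, or $|y|>\delta$, or $|w|>2$. In each case the complex number defining $\theta$ has modulus $\gtrsim\rho$, so all partial derivatives of $\theta$ are $O(1/\rho)$. Differentiating (4) gives
$$\big(1+\partial_R\theta(R')\big)\,|\nabla R'|\lesssim1/\rho .$$
Hence $R'$, $\theta(R')$ and $v'$ all have gradient $O(1/\rho)$.

The $n$th time is $\theta(R')$ for $y\ge0$ and $2\pi-\theta(R')$ for $y\le0$. Both equal $\pi$ at $y=0$. Thus (2) holds with $S=B\cap\{\rho=0\}$, which has codimension $r$, and Lemma 1 applies.

By Assumption 2, the Poincaré conjecture in dimension three, and [14, §9], any other $M$ is a twisted sphere. It can be obtained by cutting $S^n$ along the open disc $\{\arg\zeta=\pi/2\}$ and regluing by a compactly supported diffeomorphism. The rotation field descends to $M$, and the backward projection to $P$ remains locally Lipschitz off $P$ with a uniform constant. Choose $\delta$ so that $B$ misses the support of the gluing. The proof then applies unchanged. ∎

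### D. The exponent $r$ with $n+r$ flows

**Proposition 3.** *If $2\le r\le\min\{k,n/2\}$, then $L^*_{n+r}(\Lambda)\lesssim\Lambda^{-r}$ for large $L$.*

*Proof.* We use $r$ flows to push points off a set $Z$ of codimension $r$, and $n$ flows to parametrize the region where they land.

*The set $Z$.* Suppose $n\ne4$. Since $M$ is $(r-1)$-connected and $n\ge2r$, Smale's theorem [15, Thm. C] gives a handle decomposition with one $n$-handle and no other handles of index above $n-r$. The union of the other handles collapses to a polyhedron $Z$ of dimension at most $n-r$, and $M\setminus Z$ is an open PL cell.

If $n=4$, let $Z$ be the $2$-skeleton of a triangulation. A compact subset of $M\setminus Z$ lies in a regular neighborhood of the dual graph. As $M$ is simply connected, general position puts this graph, and hence that neighborhood, in an open PL cell [16].

In either case the open cell is diffeomorphic to $\mathbb R^n$ [17].

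*The last $r$ fields.* Pick $o\notin Z$ and put $M^*=M\setminus\{o\}$. The Stiefel manifold of $r$-frames in $\mathbb R^n$ is $(n-r-1)$-connected. For $j>n-r$ and any coefficients, $H^j(M^*)\cong H_{n-j}(M,o)=0$. By obstruction theory, $M^*$ carries pointwise independent smooth fields $V_1,\dots,V_r$. Make them homogeneous of degree one in a small coordinate ball centered at $o$. They then extend by zero to Lipschitz fields on $M$.

We use Thurston's jiggling lemma [18]. Given an $r$-plane field near a compact set, it allows a smooth triangulation to be subdivided and slightly perturbed so that, near that set, no closed simplex of dimension at most $n-r$ has a nonzero tangent vector in the plane field. Apply it to $Z$ and the span of the $V_i$. The PL type of $(M,Z)$ does not change, so the preceding properties of $Z$ persist.

For $u\in I=(-\delta,\delta)^r$ put
$$\phi_x(u)=e^{-u_1V_1}\circ\cdots\circ e^{-u_rV_r}x,$$
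so that
$$x=e^{u_rV_r}\circ\cdots\circ e^{u_1V_1}\phi_x(u).\tag{5}$$
For small $\delta$, each $\phi_x$ with $x\ne o$ is an embedding that meets the simplices of $Z$ at angles bounded below. Hence $\phi_x^{-1}(Z)$ is closed and discrete in $I$, and it is empty for $x=o$. Its complement in $I$ is therefore $(r-2)$-connected.

*The section.* Apply Lemma 3 to the open set $\{(x,u):\phi_x(u)\notin Z\}$. It gives a random map $u(x)$ with
$$\mathbf E\,\mu\{H_u>\Lambda\}\lesssim\Lambda^{-r},$$
such that $\phi_x(u(x))$ stays in a fixed compact subset of $M\setminus Z$. That subset lies in an embedded $n$-disc, which we parametrize by $n$ flows. By (5), appending $V_1,\dots,V_r$ gives a decoder with a section $s$ satisfying $H_s\lesssim1+H_u$. For each $\Lambda$, choose a realization no worse than the average and apply Lemma 1. ∎

### E. Saving one flow

Say that a random map $s$ has *order $r$* if $\sup_x\mathbf E\,H_s(x)^\alpha<\infty$ for every $0<\alpha<r$. By (1) and conditioning, compositions of independent maps of order $r$ have order $r$.

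**Proposition 4.** *If $2\le r\le k$ and $n\ge4r+2$, then for large $L$ and every $\alpha<r$, $L^*_{n+r-1}(\Lambda)=O(\Lambda^{-\alpha})$.*

*Proof.* We make the last $r$ flows do a second job. They will push points onto a finite union of graphs, where one coordinate is determined by the others up to finitely many signs. These signs can be stored without an extra latent variable.

Keep the notation of Proposition 3 and put $p=2r$. Write the coordinates on $M\setminus Z\cong\mathbb R^n$ as
$$(z,\zeta,q,w,w')\in\mathbb R^p\times\mathbb R\times\mathbb R^p\times\mathbb R\times\mathbb R^{n-2p-2}.$$
Take $o$ as the origin, and make the $V_i$ homogeneous near $o$ in these coordinates. Where $z\ne0$, define $\ell=(\ell_0,\dots,\ell_p)$ by
$$\ell_i=(\zeta+z_i)/|z|,\qquad z_0:=0 .$$
The map $\ell$ is invariant under dilations. It is a linear change of variables applied to $(z/|z|,\zeta/|z|)$, so it is a submersion onto a $p$-dimensional submanifold of $\mathbb R^{p+1}$.

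*Step 1: general position.* Call $u$ *bad* for $x\in M^*$ if $\phi_x(u)\notin Z$ and either $z(\phi_x(u))=0$ or $\ell\circ\phi_x$ is not an immersion at $u$. These conditions on the $1$-jet of $\phi_x$ define a finite union of submanifolds of codimension at least $p-r+1=r+1$.

Push the $V_i$ forward by a diffeomorphism $\Phi$ of $M^*$ that is close to the identity and commutes with $x\mapsto x/2$ on a fixed ball around $o$. The fields remain Lipschitz. The family $\{\phi_x\}$ becomes $\{\Phi\circ\phi_x\}$ and remains nowhere tangent to $Z$.

For small $\delta$, no two points of one set $\phi_x(I)$ are related by a power of the dilation. The $1$-jets of $\Phi$ at any $n+1$ distinct points of that set can therefore be varied independently. The tuples $(x,u^0,\dots,u^n)$ with distinct $u^j$ form a manifold of dimension
$$n+(n+1)r<(n+1)(r+1).$$
By parametric transversality and Baire's theorem [13, Ch. 3], we can choose $\Phi$ so that every $x$ has at most $n$ bad points.

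Consequently the open set
$$W=\{(x,u)\in M^*\times I:\ \phi_x(u)\notin Z,\ u\text{ is not bad for }x\}$$
has $(r-2)$-connected fibers.

Identify $x$ with $x/2$ for all $x\neq o$ in a small closed ball around $o$. The quotient $X$ of $M^*$ is a compact polyhedron, which we give a length metric. The projection $x\mapsto[x]$ has $H\lesssim1/|x-o|$. Both $W$ and the functions $\ell\circ\phi_x$ descend to the quotient. Lemma 3 gives a map $u:X\to I$ of order $r$ whose graph lies in a fixed compact subset $C$ of the image of $W$.

*Step 2: pushing onto graphs.* Apply Lemma 4 to
$$\Psi_c(v)=\ell(\phi_x(u+v)),\qquad c=([x],u)\in C,$$
with $v$ so small that $([x],u+v)$ stays in a compact subset of the image of $W$. We obtain $h>0$ and a map $\tilde u=u+v$ of order $r$ on $X$. The point
$$y(x)=\phi_x(\tilde u([x]))$$
lies in a fixed bounded subset of $\mathbb R^n$, and some $\ell_i(y(x))$ belongs to $h\mathbb Z$.

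Since $\ell(y(x))$ is bounded, $y(x)$ lies on one of finitely many graphs $\zeta=jh|z|-z_i$. Sort these functions pointwise as $\psi_1\le\dots\le\psi_N$. They are Lipschitz, and the $(z,\zeta)$-part of $y(x)$ belongs to
$$Q=\big\{(z,\zeta):\zeta\in\{\psi_1(z),\dots,\psi_N(z)\}\big\}.$$

*Step 3: encoding $Q$ in $\mathbb R^p$.* For $1\le i<N$, let $\theta_i(z,\zeta)$ be the point of $[\psi_i(z),\psi_{i+1}(z)]$ nearest to $\zeta$, minus the midpoint of that interval. These functions are Lipschitz, and on $Q$
$$|\theta_i|=\frac{\psi_{i+1}(z)-\psi_i(z)}2,\qquad \zeta=\frac{\psi_1(z)+\psi_N(z)}2+\sum_{i<N}\theta_i.\tag{6}$$
Put $E_0=z$ and $E_i=J^{(i)}(E_{i-1},\theta_i)$ on $Q$, where the $J^{(i)}$ are independent maps from Lemma 5.

We claim that $z,\theta_1,\dots,\theta_i$ are Lipschitz functions of $E_i$, with nonrandom constants. Assume this for $i-1$. By (6), $|\theta_i|$ is an $A$-Lipschitz function of $E_{i-1}$ for some $A$. Choose $J^{(i)}$ for this $A$. Lemma 5 then says that $(E_{i-1},\theta_i)$ is a Lipschitz function of $E_i$, which proves the claim.

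Thus $E=E_{N-1}$ has order $r$ and is bounded on bounded sets. By (6) and McShane's theorem, each realization admits a Lipschitz map $D:\mathbb R^p\to\mathbb R^{p+1}$ with $D\circ E=\mathrm{id}$.

*Step 4: the decoder.* Choose $w_0$ with $w_0+1\le w(y(x))$ for all $x$. Let $\beta$ be a smooth function with integral one supported in $(w_0,w_0+1)$. Start at $\xi=(0,0,0,w_0,0)$ and apply, in order:

1. the $p$ fields $\partial/\partial q_i$, until $q=E(z(y),\zeta(y))$;
2. the field $\partial_w+\beta(w)\,D(q)\cdot\partial_{(z,\zeta)}$, until $w=w(y)$, which sets $(z,\zeta)=(z(y),\zeta(y))$;
3. the $p$ fields $\partial/\partial q_i$ again, until $q=q(y)$;
4. the $n-2p-2$ fields $\partial/\partial w'_i$, until $w'=w'(y)$;
5. the fields $V_1,\dots,V_r$, for the times $\tilde u([x])$.

The first four items use $n-1$ flows and reach $y=y(x)$. Their trajectories stay in a bounded set, so after a cutoff they come from Lipschitz fields on $M$. By (5), the last item reaches $x$.

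The resulting section $s$ is a Lipschitz function of $y$, $E$ and $\tilde u$. By (1) and independence,
$$\mathbf E\,H_s(x)^\alpha\le C_\alpha|x-o|^{-\alpha}\qquad(0<\alpha<r).$$
The right side is integrable because $r<n$. So almost every realization has $H_s\in L^\alpha(\mu)$ for all $\alpha<r$. Fix one, and apply Markov's inequality and Lemma 1. ∎

### F. Lemmas on random maps

Throughout this subsection $r\ge2$, and $(r-2)$-connected spaces are nonempty.

**Lemma 3 (selection).** *Let $X$ be a compact metric space and $W\subset X\times\mathbb R^N$. Suppose that each fiber $W_x$ is $(r-2)$-connected and is either open or a compact polyhedron. Suppose also that each compact subset of $W_x$ lies in $W_{x'}$ for all $x'$ near $x$. Then there is a random map $s$, with graph in a fixed compact subset of $W$, such that*
$$\mathbf P(H_s(x)>\Lambda)\lesssim\Lambda^{-r}\qquad\text{for all }x\in X.$$

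*Proof.* For a finite open cover $\mathcal U$, consider the nerve of the closures of its members. Let $\sigma_x$ be the simplex spanned by those $U$ with $x\in\bar U$. For $j=0,\dots,r-1$, we find a cover and a Lipschitz map $\psi$ on the $j$-skeleton of its nerve that sends the $j$-skeleton of each $\sigma_x$ into $W_x$. For $j=0$, any sufficiently fine cover admits such a map.

Suppose we have $(\mathcal U,\psi)$ for some $j\le r-2$. For each $x$, connectivity extends $\psi$ to a map $\psi_x$ from the $(j+1)$-skeleton of $\sigma_x$ into $W_x$. We can take $\psi_x$ Lipschitz, since $W_x$ is open or polyhedral. There is a neighborhood $O_x$ of $x$ such that $\sigma_{x'}\subset\sigma_x$ and $\operatorname{im}\psi_x\subset W_{x'}$ for all $x'\in O_x$.

Choose a finite open cover $\mathcal V$ such that each $\bar V$ lies in some $O_x$ and in some member $\iota(V)$ of $\mathcal U$. Then $\iota$ induces a simplicial map of nerves. Use $\psi\circ\iota$ on the new $j$-skeleton. On each new $(j+1)$-simplex use $\psi_x\circ\iota$, where $O_x$ contains the closure of one of its vertices. This completes the induction.

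Take the cover and map for $j=r-1$, and a subordinate Lipschitz partition of unity $(\lambda_U)$. Let the $\omega_U$ be independent and uniform in $[1,2]$. Let $b(x)$ be the $(r+1)$th largest of the numbers $\omega_U\lambda_U(x)$, padded with zeros if necessary. Put
$$\nu_U=(\omega_U\lambda_U-b)_+,\qquad s=\psi(\nu/\|\nu\|_1)\quad\text{where }\nu\ne0 .$$
At most $r$ entries of $\nu$ are nonzero, so $s$ is well defined. Its graph lies in the finite union of the compact sets $\big(\bigcap_{U\in\sigma}\bar U\big)\times\psi(\sigma)\subset W$. Since $\nu$ is uniformly Lipschitz, $H_s\lesssim1/\|\nu\|_1$.

Suppose $\|\nu(x)\|_1\le\varepsilon\le1/(2|\mathcal U|)$. Then $r+1$ of the numbers $\omega_U\lambda_U(x)$ lie within $\varepsilon$ of each other, and each of them has $\lambda_U(x)\ge1/(4|\mathcal U|)$. Such numbers are independent with bounded densities, so this event has probability $O(\varepsilon^r)$. ∎

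**Lemma 4 (rounding one coordinate).** *Let $C$ be a compact metric space and $B\subset\mathbb R^r$ a closed ball centered at $0$. Let $c\mapsto\Psi_c$ be a Lipschitz map from $C$ to $C^2(B,\mathbb R^P)$ such that each $D\Psi_c(0)$ has rank $r$. For all small $h>0$, there is a random map $v:C\to B$ of order $r$ such that some coordinate of $\Psi_c(v(c))$ lies in $h\mathbb Z$.*

*Proof.* Let $X=C\times(\mathbb R/2\mathbb Z)^P$ and $\mathcal E=\{1,\dots,P\}\times\{0,1\}$. For $e=(i,j)\in\mathcal E$, put $\mathbf n_e=\nabla\Psi_{c,i}(0)$. Call $e$ *available* at $(c,b)\in X$ if $b_i-j$ has a representative $\beta_e\in(-1,1)$. For each $i$, at least one of $(i,0)$ and $(i,1)$ is available.

Let $W_{(c,b)}\subset\mathbb R^{\mathcal E}$ consist of the probability vectors supported on a set of available indices whose vectors $\mathbf n_e$ are linearly independent. This is the independence complex of a matroid of rank $r$, so it is $(r-2)$-connected [19]. It can only grow under a small change of $(c,b)$. Lemma 3 gives a selection $\lambda(c,b)$ of order $r$ with graph in a compact set $K\subset W$.

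On $K$, let $\tau_e$ be $2r\lambda_e-1$ truncated to $[0,1]$. Some $\lambda_e$ is at least $1/r$, so some $\tau_e$ equals $1$. Each $\tau_e$ vanishes near every point of $K$ where $e$ is unavailable. Hence $\tau_e\beta_e$, extended by zero, is Lipschitz on $K$.

We seek $v=h\sum_eq_e\mathbf n_e$, where $q\in\mathbb R^{\mathcal E}$ solves
$$(1-\tau_e)q_e+\tau_e\Big(\beta_e+\frac{\Psi_{c,i}(v)-\Psi_{c,i}(0)}h\Big)=0\qquad\text{for all }e=(i,j).\tag{7}$$
The linear part in $q$ is $(1-\tau_e)q_e+\tau_e\langle\mathbf n_e,\sum_{e'}q_{e'}\mathbf n_{e'}\rangle$. If it vanishes for all $e$, then $q_e=0$ wherever $\tau_e=0$, and
$$\sum_{\tau_e>0}\frac{1-\tau_e}{\tau_e}\,q_e^2+\Big|\sum_eq_e\mathbf n_e\Big|^2=0 .$$
Linear independence then gives $q=0$. So the linear part is invertible, uniformly on $K$ by compactness.

The nonlinear remainder in (7) is $O(h)$ in $C^1$ on bounded sets of $q$. For small $h$, the contraction principle gives a bounded solution that is Lipschitz on $K$, and $v\in B$.

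Finally, substitute $b=\Psi_c(0)/h$ and $\lambda=\lambda(c,b)$. The resulting map $v$ has order $r$. For an index $e=(i,j)$ with $\tau_e=1$, equation (7) reads $\Psi_{c,i}(v)/h\equiv j\pmod 2$. ∎

**Lemma 5 (storing a sign).** *Let $p\ge2r-1$ and $A\ge1$, and give $\mathbb R^p$ the sup norm. There is a random map $J:\mathbb R^p\times\mathbb R\to\mathbb R^p$ of order $r$, with $\|J(z,\theta)-z\|\le|\theta|$, such that*
$$\|z-z'\|+|\theta-\theta'|\lesssim\|J(z,\theta)-J(z',\theta')\|$$
*for all pairs in its domain with $\big||\theta|-|\theta'|\big|\le A\|z-z'\|$.*

*Proof.* According to the sign of $\theta$, we move $z$ toward one of two disjoint $(r-1)$-dimensional grids whose mesh is proportional to $|\theta|$.

*One scale.* Write $z=c+y$ with $c\in(2\mathbb Z)^p$ and $y\in[-1,1]^p$. Let $\nu(z)$ be the $r$th smallest of the $|y_i|$. Where $\nu>0$, define
$$\Pi(z)_i=c_i+\operatorname{sgn}(y_i)\min\{1,|y_i|/\nu\},\qquad S_\lambda=(1-\lambda)\,\mathrm{id}+\lambda\Pi,$$
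for $0\le\lambda\le3/4$. Then $\|\Pi(z)-z\|\le1$ and $H_\Pi\lesssim1/\nu$. We claim that
$$\|S_\lambda(z)-S_\lambda(z')\|\ge\tfrac18\|z-z'\|.\tag{8}$$

For fixed $\nu$, the map $S_\lambda$ acts on each coordinate by an increasing piecewise linear homeomorphism. Put $b=(1-\lambda)\nu+\lambda$. The inverse homeomorphism is $s\mapsto s\nu/b$ on $[0,b]$ and $s\mapsto(s-\lambda)/(1-\lambda)$ on $[b,1]$. It is odd and commutes with translation by $2$. It is therefore $4$-Lipschitz in $s$ and $1$-Lipschitz in $\nu$. Moreover $\nu(S_\lambda z)=b$, so $\nu(z)$ is a $4$-Lipschitz function of $S_\lambda z$. This proves (8).

Let $\omega$ be uniform in $[0,2]^p$. Put $S^+_\lambda(z)=\omega+S_\lambda(z-\omega)$, and define $S^-_\lambda$ likewise with $\omega+(1,\dots,1)$.

At least $p-r+1>p/2$ coordinates of $\Pi(z)$ are odd integers. So the image of $\Pi$ is at distance at least $1$ from its translate by $(1,\dots,1)$. Hence the images of $S^+_{3/4}$ and $S^-_{3/4}$ are at distance at least $1/2$.

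*All scales.* Let $\chi:\mathbb R\to[0,3/4]$ be Lipschitz, equal to $3/4$ on $[-2/3,2/3]$ and zero outside $(-1,1)$. Put $\eta_0=\eta$ and $\eta_1=\eta/100$, with $\eta$ small. For $i\in\{0,1\}$ and $\theta\ne0$, let $j$ be an integer of parity $i$ nearest to $\log_2|\theta|$. Define
$$J_i(z,\theta)=h\,S^{\operatorname{sgn}\theta}_{\chi(\log_2|\theta|-j)}(z/h),\qquad h=\eta_i2^j,$$
and $J_i(z,0)=z$. Use independent shifts $\omega$ for the two values of $i$. Discard those $z$ at which $\nu$ vanishes for some scale and sign; any given $z$ is almost surely retained.

The map $J_i$ moves $z$ by at most $h\le2\eta_i|\theta|$, and it is $O(\eta)$-Lipschitz in $\theta$. Since
$$\mathbf P\big(\nu(z/h-\omega)<\varepsilon\big)\le\binom pr\varepsilon^r,$$
it has order $r$. So does $J(z,\theta):=J_1(J_0(z,\theta),\theta)$.

*The inequality.* Applying (8) twice gives
$$\|J(z,\theta)-J(z',\theta')\|\ge\tfrac1{64}\|z-z'\|-O(\eta)\,|\theta-\theta'| .$$
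If $\eta A$ is small, this proves the lemma when $|\theta-\theta'|\le300A\|z-z'\|$.

Otherwise, the hypothesis forces $\theta$ and $\theta'$ to have opposite signs and absolute values within one percent of each other. Both $\log_2|\theta|$ and $\log_2|\theta'|$ are then within $2/3$ of a single integer $j$.

If $j$ is odd, the two values of $J$ are at least $\eta_12^{j-1}$ apart. If $j$ is even, the two values of $J_0$ are at least $\eta2^{j-1}$ apart, and $J_1$ moves each by at most $\eta2^j/50$. In both cases
$$\|J(z,\theta)-J(z',\theta')\|\gtrsim2^j\gtrsim|\theta-\theta'|\ge\|z-z'\|.\qquad∎$$

## V. Conclusions

We have estimated the approximation term that complements the excess risk bound of [1]. With as many flows as dimensions, it is of order $1/\Lambda$ on every closed manifold. Each additional tangent flow gains at most one power of $\Lambda$, and the gain stops at the first nonzero homotopy group. For spheres, for manifolds that are not simply connected, and whenever $n\ge4k+2$, these two limits determine the exponent for every $m\geq n$.

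The result is incomplete in one range. If $2\le m-n+1\le k\le n/2$ and $n<4\kappa+2$, we have shown only that the exponent lies between $\kappa-1$ and $\kappa$. A first open case is $\mathbb{CP}^2$ with five flows. We also do not know whether the $o(1)$ in Theorem 1(c) can be removed.

Finally, Proposition 4 uses a Lipschitz field with structure at every scale, which the smooth class $\mathcal F$ approximates more finely as $\Lambda$ grows. The lower bounds apply to every subfamily of $\mathcal F$. Which exponents can be attained by finitely parametrized families, such as the recurrent nets considered in [1], remains open.

## References

[1] J. Hanson and M. Raginsky, "Fitting an immersed submanifold to data via Sussmann's orbit theorem," arXiv preprint, 2022.

[2] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

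[3] J. Batson, C. G. Haaf, Y. Kahn, and D. A. Roberts, "Topological obstructions to autoencoding," arXiv:2102.08380.

[4] M. D. Kvalheim and E. D. Sontag, "Why should autoencoders work?" arXiv:2310.02250.

[5] M. D. Kvalheim and E. D. Sontag, "Autoencoding dynamics: Topological limitations and capabilities," arXiv:2511.04807.

[6] D. Vigouroux, L. Drumetz, R. Fablet, and F. Rousseau, "Discovering data manifold geometry through geometric properties," arXiv:2602.02611.

[7] P. Pavešić, "A topologist's view of kinematic maps and manipulation complexity," arXiv:1707.03899.

[8] R. Hardt and F.-H. Lin, "Mappings minimizing the $L^p$ norm of the gradient," *Comm. Pure Appl. Math.*, vol. 40, 1987.

[9] B. White, "Homotopy classes in Sobolev spaces and the existence of energy minimizing maps," *Acta Math.*, vol. 160, 1988.

[10] E. Michael, "Continuous selections II," *Ann. of Math.*, vol. 64, 1956.

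[11] H. Federer and W. H. Fleming, "Normal and integral currents," *Ann. of Math.*, vol. 72, 1960.

[12] G. Alberti, S. Bianchini, and G. Crippa, "Structure of level sets and Sard-type properties of Lipschitz maps," *Ann. Sc. Norm. Super. Pisa*, vol. 12, 2013.

[13] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[14] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

[15] S. Smale, "Generalized Poincaré's conjecture in dimensions greater than four," *Ann. of Math.*, vol. 74, 1961.

[16] C. P. Rourke and B. J. Sanderson, *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[17] J. Munkres, "Obstructions to the smoothing of piecewise-differentiable homeomorphisms," *Ann. of Math.*, vol. 72, 1960.

[18] W. Thurston, "The theory of foliations of codimension greater than one," *Comment. Math. Helv.*, vol. 49, 1974. See also A. Fokma, Á. del Pino, and L. Toussaint, "Jiggling: an h-principle without homotopical assumptions," arXiv:2501.13627.

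[19] A. Björner, "The homology and shellability of matroids and geometric lattices," in *Matroid Applications*. Cambridge University Press, 1992.
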